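# Critical smoothness for the white noise approximation of a semiparametric multivariate partially linear model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a partially linear model, whose functional component has $q$ arguments and Lipschitz smoothness $\alpha$, is asymptotically equivalent to Gaussian white noise in the sense of Le Cam. The errors may have any known density with finite Fisher information. The covariates are bounded, have a known law and are uniformly nondegenerate given the design; the parameters range over a ball. Let $1+\kappa$ be the Sobolev smoothness of the square root of the error density, capped at 2. For a random design with density bounded away from zero and infinity, equivalence holds if $\alpha>q/(2\kappa)$ and fails if $\alpha<q/(2\kappa)$. For the grid $\{1/m,\dots,1\}^q$, the critical value is $\max\{q/(2\kappa),\,q(q-1)/4\}$. Thus the familiar condition $\alpha>q/2$ is not sufficient for Laplace errors, and on this grid it is not sufficient even for Gaussian errors when $q\ge4$. If $\kappa=1$, equivalence also fails at the critical value.

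**Key words and phrases:** Multivariate partially linear model, asymptotic equivalence, Le Cam distance, non-Gaussian errors, difference sequence, transportation inequality.

## 1. Introduction

Consider the model

$$Y_i=a+X_i'\beta+f(U_i)+\varepsilon_i, \tag{1.1}$$

where $X_i\in\mathbb R^p$, $U_i\in[0,1]^q$, and $f$ lies in a Lipschitz ball $\Lambda^\alpha(M)$. Brown, Levine and Wang (2016) estimated its components by differencing. Levine (2015) studied lower bounds for $f$ under two losses, for a grid and for a random design, with errors subject to a quadratic Kullback–Leibler condition. Each of the four cases leads to the white noise rate $n^{-\alpha/(2\alpha+q)}$.

This suggests a stronger statement: that (1.1) is asymptotically the same experiment as white noise, for either design and any regular error law. Optimal risks for all bounded losses, including their constants, would then agree. We determine the critical smoothness for this statement.

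The error density $p_\varepsilon$ is known and has finite Fisher information $I$. Put $s=\sqrt{p_\varepsilon}$, and let $\omega$ be a random variable with the symmetric density $|\hat s|^2/(2\pi)$, where $\hat s$ is the Fourier transform. Then $I=4\int s'^2=4E\omega^2$. Define

$$\kappa=\sup\{\delta\in[0,1]:E|\omega|^{2+2\delta}<\infty\}. \tag{1.2}$$

Let $g$ be the density of $U$, $\bar x(u)=E(X|U=u)$ and $\Sigma_*=E\operatorname{Cov}(X|U)$. On the grid, read $g=1$, $\bar x=EX$ and $\Sigma_*=\operatorname{Cov}X$. With the intercept absorbed into $f$, the white noise experiment $\mathcal W_n$ consists of the independent observations

$$\tilde\beta\sim N\big(\beta,(nI\Sigma_*)^{-1}\big),\qquad d\tilde Y(u)=\{f(u)+\bar x(u)'\beta\}\sqrt{g(u)}\,du+(nI)^{-1/2}dW(u),\quad u\in[0,1]^q. \tag{1.3}$$

We assume that $\beta$ and $X$ are bounded, that the covariate law is known, that $g$ is bounded away from zero and infinity, and that $\operatorname{Cov}(X|U)$ is uniformly positive definite. The critical smoothness is then

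$$\alpha_R=\frac q{2\kappa}\quad\text{for the random design},\qquad \alpha_F=\max\Big\{\frac q{2\kappa},\frac{q(q-1)}4\Big\}\quad\text{for the grid},$$

with $q/0=\infty$. Equivalence holds above these values and fails below them. For $\kappa=1$ it also fails at them. We do not decide what happens at a critical value equal to $q/(2\kappa)$ when $0<\kappa<1$. The case $p=0$, ordinary nonparametric regression, is included.

For Gaussian errors and $q=1$, equivalence above smoothness $1/2$ is due to Brown and Low (1996) and Brown, Cai, Low and Zhang (2002). Brown and Zhang (1998) proved nonequivalence at $1/2$. Carter (2006) treated $q=2$, and Reiß (2008) treated periodic Sobolev classes of smoothness above $q/2$. Recent extensions concern spheres (Kroll (2025)) and additive models (Jirak, Meister and Rohde (2026)). Error densities with jumps at their endpoints lead to Poisson limits instead (Meister and Reiß (2013)).

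The closest earlier work is Grama and Nussbaum (2002). For a fixed design with $q=1$, they prove equivalence under a Hellinger expansion with remainder of order $1+\delta$, where $\delta>1/(2\alpha)$. They also need moments of the score, of an order that grows without bound as $\alpha\downarrow1/2$. For additive errors, we remove that moment condition, cover every dimension and both designs, and show that the resulting exponent cannot be improved for any error density. Passing to higher dimensions is a recognized difficulty; see Ray and Schmidt-Hieber (2018) for the related density problem. The term $q(q-1)/4$ comes from the faces of the cube and is absent for periodic classes.

Our positive results use the localization method of Nussbaum (1996) and Grama and Nussbaum (2002). The coupling follows the dyadic scheme of Komlós, Major and Tusnády (1975), applied to the piecewise polynomial spaces of Alpert (1993). As in Zhai (2018), the part of the sample that is already Gaussian smooths the next part. The main negative result applies a difference sequence of high order to the square root of a posterior distribution.

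Section 2 treats the grid and Section 3 the random design.

## 2. Critical smoothness for the deterministic design case

Let $n=m^q$ and $U_{\mathbf i}=\mathbf i/m$ for $\mathbf i\in\{1,\dots,m\}^q$. The errors are iid with density $p_\varepsilon$. The $X_{\mathbf i}$ are iid and independent of the errors. Their known law $P_X$ has a nonsingular covariance matrix and is supported in a closed ball $\mathcal X$.

Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. A function on $[0,1]^q$ belongs to $\Lambda^\alpha(M)$ if its derivatives of orders $0,\dots,\lfloor\alpha\rfloor$ are bounded by $M$, and those of order $\lfloor\alpha\rfloor$ are Hölder continuous with exponent $\alpha-\lfloor\alpha\rfloor$ and constant $M$. The set of functions $a+f$, with $|a|\le M$ and $f\in\Lambda^\alpha(M)$ centered, lies between $\Lambda^\alpha(M/2)$ and $\Lambda^\alpha(2M)$. Our results hold for every $M>0$, so we drop $a$ and the centering, and put

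$$\Theta=\{\theta=(\beta,f):\|\beta\|\le M,\ f\in\Lambda^\alpha(M)\},\qquad r_\theta(x,u)=x'\beta+f(u).$$

The experiment generated by the pairs $(X_{\mathbf i},Y_{\mathbf i})$ is denoted $\mathcal E_n$.

For a finite measure $\nu$ on $\mathcal X\times[0,1]^q$, let $\mathcal G(\nu)$ be the experiment of observing

$$Y(v)=\int vr_\theta\,d\nu+I^{-1/2}Z(v),\qquad v\in L_2(\nu),$$

where $Z$ is isonormal on $L_2(\nu)$. By sufficiency, $\mathcal G(\nu+\nu')$ is equivalent to $\mathcal G(\nu)\otimes\mathcal G(\nu')$. Put $\nu^{(n)}=P_X\otimes\sum_{\mathbf i}\delta_{U_{\mathbf i}}$ and $\mu=P_X\otimes\mathrm{Leb}$. The identity

$$\int r_\theta^2\,d\mu=\beta'\Sigma_*\beta+\int(f+\bar x'\beta)^2g\,du \tag{2.1}$$

shows that $\mathcal W_n$ is equivalent to $\mathcal G(n\mu)$.

We write $\Delta$ for the Le Cam distance, with total variation normalized to $[0,1]$. The following facts are standard (Le Cam (1986), Nussbaum (1996)).

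- Optimal Bayes risks and minimax risks for a loss with values in $[0,1]$ differ by at most $\Delta$.
- Taking products with a common experiment does not increase $\Delta$.
- Suppose two experiments have densities $L_\theta$ and $L_\theta'$ with respect to two probability laws. Under any coupling of these laws, $\Delta\le\sup_\theta\|\sqrt{L_\theta}-\sqrt{L'_\theta}\|_2$. The square of this norm is subadditive over independent components.

Constants $c,C>0$ do not depend on $n$ or on the parameter, and may change from line to line.

We also need the transformation of Rosenblatt (1952). In the next lemma, the first inequality is that of Talagrand (1996), applied to each conditional law and summed by the chain rule. The second is the logarithmic Sobolev inequality of Gross (1975).

**Lemma 2.1.** *Let $T\in\mathbb R^d$ have finite second moments and a smooth positive density $p_T$. Put $G_j=\Phi^{-1}(F_j(T_j|T_1,\dots,T_{j-1}))$, where $F_j$ is the conditional distribution function of $T_j$ and $\Phi$ is the standard normal one. Then $G$ is standard normal, $(G_{j+1},\dots,G_d)$ is independent of $(T_1,\dots,T_j)$ for every $j$, and*

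$$E\|T-G\|^2\le2\,\mathrm{KL}\big(p_T,N(0,\mathrm{Id})\big)\le E\|T+\nabla\log p_T(T)\|^2 .$$

**Theorem 2.2.** *Assume the conditions of this section and $I<\infty$.*

1. *If $\alpha>q/(2\kappa)$, then $\Delta(\mathcal E_n,\mathcal G(\nu^{(n)}))\to0$. If $\alpha>\alpha_F$, then $\Delta(\mathcal E_n,\mathcal W_n)\to0$.*
2. *If $\alpha<\alpha_F$, then $\Delta(\mathcal E_n,\mathcal W_n)\not\to0$. Moreover:*
   - *(a) $\limsup\Delta(\mathcal E_n,\mathcal W_n)=1$ if $q/2<\alpha<q/(2\kappa)$;*
   - *(b) $\liminf\Delta(\mathcal E_n,\mathcal W_n)>0$ if $\alpha\le q/2$;*
   - *(c) $\liminf\Delta(\mathcal E_n,\mathcal W_n)>0$ if $q/(2\kappa)<\alpha\le q(q-1)/4$.*

*In particular, when $\kappa=1$, equivalence to $\mathcal W_n$ holds if and only if $\alpha>\max\{q/2,\,q(q-1)/4\}$.*

**Remark 2.3.** Normal, logistic and Student errors, including Cauchy errors, have $\kappa=1$. For Laplace errors $|\hat s(t)|\asymp|t|^{-2}$ at infinity, so $\kappa=1/2$ and $q/(2\kappa)=q$. For gamma errors of shape $b>2$ we have $|\hat s(t)|\asymp|t|^{-(b+1)/2}$, so $q/(2\kappa)=q/\min(b-2,2)$.

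The condition $\mathrm{KL}(p_\varepsilon,p_\varepsilon(\cdot+t))=O(t^2)$ used by Levine (2015) implies $I<\infty$, but it does not guarantee equivalence at any smoothness. To see this, take

$$s(y)\propto e^{-y^2/4}\Big\{2+\sum_{j\ge1}j^{-2}2^{-j}\cos(2^jy)\Big\}.$$

The condition holds because $|(\log p_\varepsilon)'(y)|\le C(1+|y|)$. The series has no local Sobolev smoothness above 1, so $\kappa=0$.

Five auxiliary results precede the proof. Rescaling the responses and $M$, we assume from now on that $I=1$. The first result is a smoothed entropic central limit theorem; compare Bobkov, Chistyakov and Götze (2014).

**Lemma 2.4.** *Let $T=Z+\sum_iA_i$ be a finite sum of independent centered vectors in $\mathbb R^d$. Suppose that $\operatorname{Cov}T=\mathrm{Id}$ and that $Z$ is normal with covariance $\Gamma\succeq c\,\mathrm{Id}$. For $\delta\in[0,1]$, the vector $G$ of Lemma 2.1 satisfies*

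$$E\|T-G\|^2\le C(c,d)\sum_iE\|A_i\|^{2+2\delta}.$$

*Proof.* Put $\eta_i=E\min(\|A_i\|^2,\|A_i\|^4)$ and $\eta=\sum\eta_i\le d$. It suffices to prove the bound $C\eta$.

Let $1_i$ indicate the event $\|A_i\|^2\le2d$, which has probability at least $1/2$. Put $\bar A_i=E(A_i|1_i=1)$. Since $EA_i=0$, we have $\|\bar A_i\|\le2\eta_i$. Set

$$\xi=\Gamma^{-1}Z,\qquad e_i=\exp(-A_i'\xi-A_i'\Gamma^{-1}A_i/2).$$

For bounded $\varphi$, the Gaussian shift formula and the independence of $A_i$ and $T-A_i$ give

$$E[(A_i-\bar A_i)1_ie_i\varphi(T)]=E[(A_i-\bar A_i)1_i\varphi(T-A_i)]=0 .$$

Also $\nabla\log p_T(T)=-E(\xi|T)$ and $\xi-Z=\sum_iE(A_iA_i')\xi$. Therefore

$$T+\nabla\log p_T(T)=E\Big(\sum_iD_i\,\Big|\,T\Big),\qquad D_i=A_i-E(A_iA_i')\xi-(A_i-\bar A_i)1_ie_i .$$

When $1_i=1$, we have $|1-e_i-A_i'\xi|\le C\|A_i\|^2e^{C\|Z\|}$. Hence, with $a_i=\min(\|A_i\|,\|A_i\|^3)$,

$$\big\|D_i-\{A_iA_i'1_i-E(A_iA_i'1_i)\}\xi\big\|\le Ce^{C\|Z\|}(a_i+\eta_i).$$

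The matrices in braces are centered and independent of each other and of $\xi$. They contribute at most $C\eta$ to $E\|\sum D_i\|^2$. Further, $\sum Ea_i^2\le\eta$, and $(\sum Ea_i)^2\le d\eta$ by the Cauchy–Schwarz inequality. Thus $E\|\sum D_i\|^2\le C\eta$, and Lemma 2.1 applies. □

In the next three lemmas, $\alpha>q/(2\kappa)$. Fix

$$\frac q{2\alpha}<\delta_0<\delta<\kappa,\qquad \frac1{2+2\delta_0}<\sigma<\frac\alpha{2\alpha+q},\qquad\rho=n^{-\sigma}. \tag{2.2}$$

Then $n\rho^{2+2\delta_0}$, and hence $n\rho^4$, tends to zero at a polynomial rate. The local parameter set is

$$\mathcal R=\{r(x,u)=x'b+f(u):\ f\in\Lambda^\alpha(2M),\ \|r\|_\infty\le\rho\},$$

where the supremum is over $\mathcal X\times[0,1]^q$. Two sequences of experiments are *locally equivalent* if $\Delta\to0$ when the regression function ranges over $\mathcal R$.

**Lemma 2.5.** *For large $n$ there is a function $\zeta$ with $|\zeta|\le2/\rho$, $E\zeta(\varepsilon)=0$, $E\zeta(\varepsilon)^2=1$ and $E|\zeta(\varepsilon)|^{2+2\delta}\le C$, such that*

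$$\sup_{|t|\le\rho}\|s(\cdot-t)-se^{t\zeta/2}\|_2\le C\rho^{1+\delta}.$$

*Proof.* Let $\ell=-2s'/s$ on $\{s>0\}$ and $\ell=0$ elsewhere. Since $s'=0$ almost everywhere on $\{s=0\}$, we have $E\ell=0$ and $E\ell^2=1$ under $p_\varepsilon$. Choose $\delta'\in(\delta,\kappa)$. By Plancherel's identity,

$$\|s(\cdot-t)-s(1+t\ell/2)\|_2\le C|t|^{1+\delta'}. \tag{2.3}$$

Since $s(\cdot-t)\ge0$, the function in (2.3) is at least $s|t\ell|/4$ wherever $t\ell<-4$. Using both signs of $t$, we get $E\ell^21\{|\ell|>y\}\le Cy^{-2\delta'}$. Hence $E|\ell|^{2+2\delta}<\infty$.

Let $\zeta$ be $\ell1\{|\ell|\le1/\rho\}$, standardized to mean zero and variance one. It has the stated bounds, and $E(\zeta-\ell)^2\le C\rho^{2\delta}$ and $E\zeta^4\le C\rho^{2\delta-2}$. Combine these with (2.3) and the inequality $|e^{t\zeta/2}-1-t\zeta/2|\le Ct^2\zeta^2$. □

For a half-open dyadic cube $Q\subset(0,1]^q$ of volume $|Q|$, let $V_Q$ be the space of functions $\{x'b+P(u)\}1_Q(u)$, where $P$ is a polynomial of degree at most $\lfloor\alpha\rfloor$. By Taylor's theorem, any $x'b+f(u)$ with $f\in\Lambda^\alpha(2M)$ is within $C|Q|^{\alpha/q}$ of an element of $V_Q$, uniformly on $\mathcal X\times Q$.

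Call a measure $\nu$ *$N$-regular* if

$$cN|Q|\,\|v\|_\infty^2\le\int v^2d\nu\le CN|Q|\,\|v\|_\infty^2\qquad\text{whenever }v\in V_Q,\ N|Q|\ge C_0. \tag{2.4}$$

Since $\operatorname{Cov}X$ is nonsingular and all norms on a finite-dimensional space are equivalent, $N\mu$ is $N$-regular. For $C_0$ large, so is the product of $P_X$ with the counting measure of any equispaced product grid that fills the cube with spacings of order $N^{-1/q}$. This follows by comparing sums with integrals on the rescaled cube $Q$.

Split the grid into two halves according to the parity of $i_1$.

**Lemma 2.6.** *The observations on either half are locally equivalent to $\mathcal G(\nu_0)$, where $\nu_0$ is the product of $P_X$ with the counting measure of that half.*

*Proof.* Expectations refer to the regression function zero.

*Step 1: exponential tilting.* Put $S(v)=\sum v(X_{\mathbf i},U_{\mathbf i})\zeta(Y_{\mathbf i})$, summing over the half. Apply Lemma 2.5 to each observation, with $t=r(x,U_{\mathbf i})$. Normalizing a vector at most doubles its distance to a unit vector. The experiment is therefore within $C(n\rho^{2+2\delta})^{1/2}$ of the one with likelihood ratios $e^{S(r)}/Ee^{S(r)}$, $r\in\mathcal R$. Call this the experiment generated by $S$. In the same sense, an isonormal process on $L_2(\nu)$ generates $\mathcal G(\nu)$, and a sum of independent processes generates a product experiment.

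*Step 2: thinning.* Partition the cube into dyadic blocks $B$ of side $2^{-j_0}$, with $|B|\asymp(n\rho^2)^{-1}$. By (2.2), $2^{-j_0\alpha}\le C\rho$.

Thin the half grid repeatedly, keeping every second value of each coordinate. Let $\nu_k$ correspond to the points left after $k$ thinnings, and put $n_k=2^{-kq}n$. Let $k_*=O(\log n)$ be the first $k$ with $n_k|B|<4^qC_0$. Then $S=S_0+\dots+S_{k_*}$, where $S_k(v)$ has variance $\int v^2d(\nu_k-\nu_{k+1})$ for $k<k_*$, and $S_{k_*}(v)$ has variance $\int v^2d\nu_{k_*}$. Beyond this, we use only the following properties.

- (i) The measure $\nu_k$ is $n_k$-regular.
- (ii) The processes $S_k$ are linear, centered and independent. The restrictions of each to disjoint cubes are independent.
- (iii) If $\|v\|_\infty\le\rho$, then $Ee^{tS_k(v)}\le\exp(C_t\int v^2d\nu_k)$ for every fixed $t$.
- (iv) Suppose $n_k|Q|\ge C_0$, and $v_1,\dots,v_d$ are supported over $Q$ and bounded by $D$, with $d$ fixed. Then $(S_k(v_l))_{l\le d}$ is a sum of at most $Cn_k|Q|$ independent centered vectors $A_i$ with $E\|A_i\|^{2+2\delta}\le CD^{2+2\delta}$.

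Property (iii) holds because the summands are centered and bounded by 2. Property (iv) follows from Lemma 2.5.

For $r\in\mathcal R$ we have $\int r^2d\nu_{k_*}\le Cn\rho^4\to0$. By (iii), the likelihood ratios generated by $S_{k_*}$ tend to 1 in $L_2$, uniformly in $r$. So do those of $\mathcal G(\nu_{k_*})$. We may thus replace $S_{k_*}$ by an isonormal process.

Now fix $k<k_*$ and put $T=S_k+Z$, where $Z$ is isonormal on $L_2(\nu_{k+1})$ and independent of $S_k$. Then $ET(v)^2=\int v^2d\nu_k$. We shall prove that the experiment generated by $T$ is within

$$C(n\rho^{2+2\delta_0})^{1/2} \tag{2.5}$$

of $\mathcal G(\nu_k)$. Applying this for $k=k_*-1,\dots,0$ proves the lemma.

*Step 3: coupling within a block.* Fix $B$, and let $J\ge j_0$ be the largest integer with $n_k2^{-Jq}\ge4^qC_0$. Consider a dyadic cube $Q\subset B$ of side $2^{-j}$, where $j_0\le j\le J$. Write the sum of the spaces $V_{Q'}$ over the $2^q$ children of $Q$ as an orthogonal sum $V_Q\oplus W_Q$ in $L_2(\nu_k)$.

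Choose an orthonormal basis of this sum that begins with a basis of $V_Q$, and let $T_Q$ be the vector of values of $T$ on it. By (i), the basis functions are bounded by $C(n_k|Q|)^{-1/2}$, and the Gaussian part of $T_Q$ has covariance at least $c\,\mathrm{Id}$. By (iv) and Lemma 2.4, its transform $G_Q$ satisfies

$$E\|T_Q-G_Q\|^2\le C(n_k|Q|)^{-\delta}. \tag{2.6}$$

Define a linear process $G$ on $W_Q$ by the corresponding coordinates of $G_Q$. Define it on $V_B$ by the initial coordinates of $G_B$.

By Lemma 2.1 and (ii), the coordinates used on the spaces $W_Q$ of level $j$ are independent standard normal variables. They are jointly independent of the restrictions of $T$ to the spaces $V_Q$ of that level. Those restrictions determine all coordinates used earlier. By induction, $G$ is isonormal on $V_B\oplus\bigoplus_QW_Q$. Extend it by an independent isonormal process on the orthogonal complement within the block. The constructions in different blocks are independent.

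Fix $r\in\mathcal R$. The projection of $r1_B$ on $V_B$ has norm at most $C\rho(n_k|B|)^{1/2}$. By Taylor approximation, its projection $v_j$ on the sum of the $W_Q$ of level $j$ has norm at most $C2^{-j\alpha}(n_k|B|)^{1/2}$. The coupling errors in different cubes of one level are independent and centered, so (2.6) yields

$$E\{T(v_j)-G(v_j)\}^2\le C(n_k2^{-jq})^{-\delta}\int v_j^2\,d\nu_k .$$

The component left after level $J$ obeys both of these bounds with $j=J$, because $n_k2^{-Jq}\asymp1$. Since $\alpha>q\delta/2$, summing over the levels gives

$$\begin{aligned}\|T(r1_B)-G(r1_B)\|_2&\le C(n_k|B|)^{1/2}\Big\{\rho(n_k|B|)^{-\delta/2}+\sum_{j=j_0}^J2^{-j\alpha}(n_k2^{-jq})^{-\delta/2}\Big\}\\&\le C\rho(n_k|B|)^{(1-\delta)/2}\le C\rho^\delta .\end{aligned} \tag{2.7}$$

*Step 4: likelihood ratios.* Write $t=T(r1_B)$ and $t'=G(r1_B)$. Since $\int r^21_B\,d\nu_k\le C$, both have bounded exponential moments of each fixed order, by (iii). Also $Ee^{t'}\ge1$. Hölder's inequality and (2.7) give

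$$\Big\|\frac{e^{t/2}}{\sqrt{Ee^t}}-\frac{e^{t'/2}}{\sqrt{Ee^{t'}}}\Big\|_2^2\le4E\big[(e^t+e^{t'})\min\{1,(t-t')^2\}\big]\le C\{E(t-t')^2\}^{\delta_0/\delta}\le C\rho^{2\delta_0}.$$

Summing over the $O(n\rho^2)$ independent blocks proves (2.5). □

**Lemma 2.7.** *For $l=1,2$, let $\mathcal A_l$ and $\mathcal B_l$ be locally equivalent. Suppose that each of the four experiments is of one of the following types:*

- *$\mathcal G(\nu)$, with $\nu$ $n$-regular;*
- *independent observations from (1.1), where the laws of the $(X_i,U_i)$ sum to an $n$-regular measure $\nu$.*

*Then $\Delta(\mathcal A_1\otimes\mathcal A_2,\mathcal B_1\otimes\mathcal B_2)\to0$ over $\Theta$.*

*Proof.* We first construct a pilot estimator in each experiment. In the regression case put $Y(v)=\sum v(X_i,U_i)\arctan Y_i$ and $\Psi(t)=E\arctan(t+\varepsilon)$. In the Gaussian case put $\Psi(t)=t$. In both cases $E_\theta Y(v)=\int v\Psi(r_\theta)d\nu$, and $c\le\Psi'\le1$ on the bounded range of the functions $r_\theta$.

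Use dyadic cubes $Q$ of side $h\asymp n^{-1/(2\alpha+q)}$. In each $V_Q$, take as a basis the coordinates of $x$ and the monomials rescaled to $Q$. Bernstein's inequality, or the normal tail bound, shows that with probability tending to one uniformly in $\theta$,

$$\max_v|Y(v)-E_\theta Y(v)|\le(nh^q)^{1/2}\log n,$$

where $v$ runs over all these basis functions.

Let $\hat\theta$ minimize the left side over a finite $1/n$-net of $\Theta$ for the distance $\|r_\theta-r_{\theta'}\|_\infty$. On the event above, for every $v\in V_Q$,

$$\Big|\int v\{\Psi(r_{\hat\theta})-\Psi(r_\theta)\}d\nu\Big|\le C\|v\|_\infty(nh^q)^{1/2}\log n .$$

Choose $v$ within $Ch^\alpha$ of $r_{\hat\theta}-r_\theta$ on $\mathcal X\times Q$. By (2.4), the integral is at least $nh^q(c\|v\|_\infty^2-Ch^\alpha\|v\|_\infty)$. Hence, for large $n$,

$$\|r_{\hat\theta}-r_\theta\|_\infty\le Cn^{-\alpha/(2\alpha+q)}\log n\le\rho ,$$

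so that $r_\theta-r_{\hat\theta}\in\mathcal R$.

Compute $\hat\theta$ from $\mathcal A_1$. In the second factor, subtract $r_{\hat\theta}$, apply the local transition in either direction, and add $r_{\hat\theta}$ back. This shows that $\mathcal A_1\otimes\mathcal A_2$ and $\mathcal A_1\otimes\mathcal B_2$ are asymptotically equivalent. Then compute the pilot from $\mathcal B_2$ and replace the first factor in the same way. □

The last lemma is the sign-counting device of Brown and Zhang (1998).

**Lemma 2.8.** *Consider two experiments indexed by $(t_j)\in\{-1,1\}^K$, where $K\to\infty$. Suppose that, given an ancillary statistic, each is a product of $K$ binary experiments with total variation distances $\tau_j$ satisfying $\sum(1-\tau_j^2)\ge cK$. Suppose also that, for nonrandom $a_K$, we have $\sum\tau_j\le a_K$ in one experiment and $\sum\tau_j\ge a_K+c\sqrt K$ in the other. Then $\liminf\Delta>0$.*

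*Proof.* Under the uniform prior, the signs are independent given the data. Guessing each by its posterior mode therefore maximizes the number of correct guesses in the stochastic order. Given the ancillary statistic, this number is a sum of independent Bernoulli variables with means $(1+\tau_j)/2$. By the Berry–Esseen theorem, it exceeds $(K+a_K)/2$ with probability at most $1/2+o(1)$ in the first experiment, and at least $\Phi(c)-o(1)$ in the second. □

*Proof of Theorem 2.2.*

**1.** The first assertion follows from Lemmas 2.6 and 2.7. For the second, by Lemma 2.7 it suffices to show that $\mathcal G(\nu^{(n)}/2)$ and $\mathcal G(n\mu/2)$ are locally equivalent.

Write $r\in\mathcal R$ as $(x-EX)'b+\varphi(u)$, where $\varphi=r(EX,\cdot)$. The two terms are orthogonal under both measures, and the first has the same norm under both. It remains to compare the observations of $\varphi$.

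Put $h=\rho^{1/\alpha}\ge1/m$. On cubes of side $h$, the Taylor polynomials of $\varphi$ are bounded by $C\rho$. Hence its derivatives of order $l\le\lfloor\alpha\rfloor$ are bounded by $C\rho h^{-l}$. Choose smooth functions $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$ and with derivatives of order $l$ bounded by $C_lh^{-l}$. Let $\chi_1$ vanish within distance $h$ of the boundary, and let $\chi_2$ vanish at distance greater than $2h$ from it. Then $\chi_1\varphi$ and $\chi_2\varphi$ belong to $\Lambda^\alpha(C)$, and $\chi_1\varphi$ extends periodically with the same smoothness.

Give functions on the grid the root mean square norm. Let $\mathcal J_1$ be trigonometric interpolation with frequencies in $(-m/2,m/2]^q$, as in Reiß (2008). Let $\mathcal J_2$ be piecewise constant interpolation on the grid cells. Both are isometries into complex $L_2[0,1]^q$, which we regard as a real Hilbert space. Thus

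$$\varphi\mapsto\big(\mathcal J_1(\chi_1\varphi),\mathcal J_2(\chi_2\varphi)\big)\qquad\text{and}\qquad\varphi\mapsto(\chi_1\varphi,\chi_2\varphi)$$

embed the discrete and continuous spaces isometrically in one Hilbert space. Such embeddings do not change a Gaussian shift experiment. So $\Delta^2$ is at most $Cn$ times the largest squared distance between the two images.

Jackson's theorem gives a trigonometric polynomial, reproduced by $\mathcal J_1$, that is uniformly within $Cm^{-\alpha}$ of $\chi_1\varphi$. Since $\mathcal J_1$ is an isometry, the first coordinates differ by at most $Cm^{-\alpha}$. If $\alpha\le1$, so do the second. If $\alpha>1$, the second coordinates differ by at most $C\rho/(hm)$ on a set of volume $O(h)$, and agree elsewhere. Consequently

$$\Delta^2\le Cn^{1-2\alpha/q}+Cn^{1-2/q}\rho^{2-1/\alpha}1\{\alpha>1\}.$$

The first term tends to zero. At $\sigma=\alpha/(2\alpha+q)$, the exponent of $n$ in the second is

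$$\frac{q+1}{2\alpha+q}-\frac2q, \tag{2.8}$$

which is negative exactly when $\alpha>q(q-1)/4$. Taking $\sigma$ in (2.2) close enough to its upper limit completes the proof of part 1.

**2.** Set $\beta=0$. Fix an even smooth function $\psi$ with values in $[0,1]$, supported in $(-1/2,1/2)$ and equal to 1 on $[-1/4,1/4]$. A bump of width $h$ centered at $z$ is $\prod_l\psi((u_l-z_l)/h)$. There is $c_1>0$ such that any combination of such bumps with disjoint supports, and with coefficients bounded by $c_1h^\alpha$, belongs to $\Lambda^\alpha(M)$.

**(a)** Choose $\kappa<\delta_1<\delta_2<q/(2\alpha)<1$. By (1.2), there is a sequence $R\to\infty$ along which

$$P(|\omega|>R)\ge R^{-2-2\delta_1}.$$

Take $n\asymp R^{2+2\delta_2}$, so that $nP(|\omega|>R)\to\infty$. Put $\eta=R^{-(q/\alpha-2\delta_2)/4}$, and fix an integer $\gamma$ with $R^{q/\alpha}\eta^{2\gamma}\to0$.

Partition the cube into $K\asymp R^{q/\alpha}$ cubes of side $h$, with $c_1h^\alpha\ge\gamma/R$. Let $\phi_j$ be the bumps of width $h$ at their centers. For a number $w\in(0,1/R]$ chosen below, consider

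$$f=w\sum_{j=1}^Kt_j\phi_j,\qquad t_j\ \text{independent and uniform on }\{0,\dots,\gamma\}.$$

Define a difference sequence and its operator by

$$d_t=(-1)^t\binom\gamma t\binom{2\gamma}\gamma^{-1/2},\qquad DF=\sum_{t=0}^\gamma d_tF(t),$$

so that $\sum d_t^2=1$.

Let $\mathcal C$ be the convex hull of the probability vectors on $\{0,\dots,\gamma\}$ proportional to $\exp(z_1t-z_2t^2)$, where $|z_1|\le\eta$ and $0\le z_2\le\eta^2$. This set is compact. Each $F\in\mathcal C$ extends to $[0,\gamma]$ with $F\ge c$ and $|F^{(l)}|\le C\eta^l$ for $l\le\gamma$. The chain rule gives $|(\sqrt F)^{(\gamma)}|\le C\eta^\gamma$, and therefore

$$|D\sqrt F|\le C\eta^\gamma\qquad(F\in\mathcal C). \tag{2.9}$$

*The decision problem.* Fix $A>1$. The statistician chooses nonnegative vectors $b_1,\dots,b_K$ such that $\sum_tF(t)b_j(t)\le1$ for every $F\in\mathcal C$. Success means that $\prod_jb_j(t_j)\ge A$.

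*White noise.* The sufficient statistics are independent variables $Z_j\sim N(\lambda_jt_j,1)$, with $\lambda_j^2\le Cn/(KR^2)\le C\eta^4$. With probability tending to one, $|\lambda_jZ_j|\le\eta$ for all $j$. On this event the $t_j$ are independent given the data, with posterior laws in $\mathcal C$. By Markov's inequality, every procedure succeeds with probability at most $1/A+o(1)$.

*Regression.* The ratio $n/K$ grows polynomially. Each set $\{\phi_j=1\}$ contains at least $N=\lfloor cn/K\rfloor$ design points. Keep $N$ of their responses, forming a vector $y=y_j$. Given $t_j=t$, it has density $P_t(y)=\prod_{i\le N}p_\varepsilon(y_i-wt)$. Let $\pi_y$ be the resulting posterior law of $t_j$.

We use the Hellinger projection familiar from testing between convex sets (Le Cam (1986)). Choose, measurably, $F_y\in\mathcal C$ maximizing $\sum_t\sqrt{\pi_y(t)F(t)}$, and put $b_j=\sqrt{\pi_y/F_y}$. The first order condition for the maximum gives

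$$\sum_tF(t)b_j(t)\le\sum_t\sqrt{\pi_y(t)F_y(t)}\le1\qquad(F\in\mathcal C),$$

so this choice is allowed. By the Cauchy–Schwarz inequality and (2.9),

$$E\{1/b_j(t_j)\,|\,y\}=1-\tfrac12\|\sqrt{\pi_y}-\sqrt{F_y}\|^2\le1-\tfrac14(D\sqrt{\pi_y})^2+C\eta^{2\gamma}. \tag{2.10}$$

Let $\Omega$ be a sum of $N$ independent copies $\omega_i$ of $\omega$. Plancherel's identity gives $\int\sqrt{P_tP_{t'}}=Ee^{\mathrm i(t-t')w\Omega}$. Hence

$$E(D\sqrt{\pi_y})^2=\frac1{\gamma+1}\int\Big(\sum_td_t\sqrt{P_t}\Big)^2=c_\gamma E|1-e^{\mathrm iw\Omega}|^{2\gamma}.$$

The average of the right side over $w\in(0,1/R]$ is at least $cP(|\Omega|>R)$. Fix a $w$ that attains at least this average. Lévy's inequality for symmetric summands gives

$$P(|\Omega|>R)\ge\tfrac12P\big(\max_i|\omega_i|>R\big)\ge\tfrac14\min\{1,NP(|\omega|>R)\}.$$

The pairs $(t_j,y_j)$ are independent, so (2.10) yields

$$E\prod_j\frac1{b_j(t_j)}\le\exp\big[-c\min\{K,nP(|\omega|>R)\}+CK\eta^{2\gamma}\big]\to0 .$$

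Thus the probability of success tends to one. It follows that $\limsup\Delta\ge1-1/A$, and $A$ is arbitrary.

**(b)** Partition the cube into $K$ equal cubes with bumps $\phi_j$, where $C_1n\le K\le2^qC_1n$. Take $f=A\sum t_j\phi_j$ with $t_j=\pm1$ and $A=c_1K^{-1/2}$. This is allowed because $\alpha\le q/2$.

In the regression experiment, $\int|p_\varepsilon'|\le\sqrt I=1$. Subadditivity of total variation then gives $\sum\tau_j\le nA$, wherever the design points lie. In white noise, $\max_j\tau_j\to0$ and $\sum\tau_j\ge c_2A\sqrt{nK}$, where $c_2$ does not depend on $C_1$. For $C_1\ge\max(1,4/c_2^2)$, the two bounds differ by at least $nA\ge c\sqrt K$. Lemma 2.8 applies.

**(c)** By part 1, it suffices to separate $\mathcal G(\nu^{(n)})$ from $\mathcal G(n\mu)$. Choose $h\asymp n^{-1/(2\alpha+q)}$ so that $N=mh$ is an integer; then $N\to\infty$. Use the $K\asymp h^{1-q}$ bumps of width $h$ centered on the face $u_1=1$, at the points $(1,j_2h,\dots,j_qh)$ with $1\le j_l\le1/h-1$. Give them coefficients $c_1h^\alpha t_j$, where $t_j=\pm1$.

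Put $A=\int\psi^2$. The trapezoidal rule and the symmetry of $\psi$ give

$$\frac1N\sum_{i\in\mathbb Z}\psi^2(i/N)=A+O(N^{-2}),\qquad\frac1N\sum_{i\le0}\psi^2(i/N)=\frac A2+\frac1{2N}+O(N^{-2}).$$

The two experiments reduce to $K$ independent normal variables of variance one. Their means are $\lambda t_j$ in white noise and $\lambda't_j$ on the grid, where

$$\lambda\asymp1,\qquad(\lambda'/\lambda)^2=1+(AN)^{-1}+O(N^{-2}).$$

The sums $\sum\tau_j$ therefore differ by at least $cK/N$. The ratio $K/N^2$ has the order of $n$ raised to the power (2.8), which is now nonnegative. Hence $K/N\ge c\sqrt K$, and Lemma 2.8 applies.

The only remaining case with $\alpha<\alpha_F$ is $\alpha=q/(2\kappa)<q(q-1)/4$. It follows from (c), because $\Lambda^\alpha(M)$ contains a Lipschitz ball of any larger smoothness. □

## 3. Critical smoothness for the random design case

Now let $(X_i,U_i)$, $i=1,\dots,n$, be iid and independent of the errors, with a known law $\mu$ on $\mathcal X\times[0,1]^q$. Assume that $U$ has a density $g$, and that

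$$c\le g(u)\le C,\qquad\operatorname{Cov}(X|U=u)\succeq c\,\mathrm{Id}\qquad\text{for almost every }u. \tag{3.1}$$

No smoothness is required of $g$ or $\bar x$. The parameter set is again $\Theta$, and $\mathcal E_n^R$ denotes the experiment of observing all $(X_i,U_i,Y_i)$. Identity (2.1) still holds, so $\mathcal W_n$ is equivalent to $\mathcal G(n\mu)$.

**Theorem 3.9.** *Assume the conditions of this section and $I<\infty$.*

1. *If $\alpha>q/(2\kappa)$, then $\Delta(\mathcal E_n^R,\mathcal W_n)\to0$.*
2. *If $q/2<\alpha<q/(2\kappa)$, then $\limsup\Delta(\mathcal E_n^R,\mathcal W_n)=1$. If $\alpha\le q/2$, then $\liminf\Delta(\mathcal E_n^R,\mathcal W_n)>0$.*

*In particular, when $\kappa=1$, equivalence holds if and only if $\alpha>q/2$.*

*Proof.* **1.** Again take $I=1$. For $v=\{x'b+P(u)\}1_Q$,

$$\int v^2d\mu=\int_Q\big\{(\bar x'b+P)^2+b'\operatorname{Cov}(X|U=u)b\big\}g\,du\asymp|Q|\Big(\|b\|^2+\sup_QP^2\Big),$$

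by (3.1) and the boundedness of $\bar x$. Hence $N\mu$ is $N$-regular. Split the sample into two halves. By Lemma 2.7, it suffices to show that a sample of size $n'\asymp n$ is locally equivalent to $\mathcal G(n'\mu)$.

First replace $n'$ by an independent Poisson variable $N$ with mean $n'$, following an idea of Le Cam discussed by Low and Zhou (2007). In either direction, discard surplus observations and simulate missing ones from the regression function zero. Since $\|s(\cdot-t)-s\|_2^2\le t^2/4$, the squared Hellinger error is at most $\rho^2E|N-n'|\le\sqrt n\rho^2\to0$.

We now observe a Poisson process with intensity $n'\mu(dx,du)\,p_\varepsilon(y-r(x,u))\,dy$. The squared Hellinger distance between two Poisson processes is at most the squared $L_2$ distance between the square roots of their intensities. By Lemma 2.5, we may replace this intensity by

$$n'\mu(dx,du)\,p_\varepsilon(y)e^{r(x,u)\zeta(y)}dy,$$

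at a squared Hellinger cost of $Cn\rho^{2+2\delta}\to0$. The new likelihood ratio is $e^{S(r)}/Ee^{S(r)}$, where $S(v)=\sum v(X_i,U_i)\zeta(Y_i)$. This is the conclusion of Step 1 of Lemma 2.6.

For Step 2, put $\nu_k=2^{-kq}n'\mu$. Split the process at random into independent Poisson processes with design intensities $\nu_k-\nu_{k+1}$ for $k<k_*$, and $\nu_{k_*}$ for the last one. The variance formulas and properties (i) and (ii) are immediate. The exponential formula for Poisson processes and $E\zeta(\varepsilon)=0$ give, for $\|v\|_\infty\le\rho$,

$$\log Ee^{tS_k(v)}\le\int E\{e^{tv\zeta(\varepsilon)}-1-tv\zeta(\varepsilon)\}\,d\nu_k\le C_t\int v^2d\nu_k ,$$

which is (iii).

For (iv), divide the $k$th process over $Q$ into $\lceil\nu_k(\mathcal X\times Q)\rceil$ independent Poisson processes, each with mean count at most one. Their counts have bounded fourth moments. Conditioning on a count and using Minkowski's inequality gives the required moment bound. The rest of the proof of Lemma 2.6 applies unchanged.

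**2.** Use the priors of parts 2(a) and 2(b) of Theorem 2.2, and condition on the covariates, which are ancillary. By (3.1), the white noise bounds change only by constant factors.

In 2(a), the regression procedure only needs each set $\{\phi_j=1\}$ to contain $\lfloor cn/K\rfloor$ design points. For small $c$ this holds for all $j$ with probability tending to one, by the binomial tail bound, since $n/K$ grows polynomially. In 2(b), the regression bound holds for every position of the design points. □

The two theorems show when the two designs carry the same information.

**Corollary 3.10.** *Let $U$ be uniform and independent of $X$. Let the laws of $X$ and $\varepsilon$ be the same in both designs and satisfy the conditions of Theorem 2.2. If $\alpha>q/(2\kappa)$, then, along $n=m^q$, $\Delta(\mathcal E_n,\mathcal E_n^R)\to0$ if and only if $\alpha>q(q-1)/4$.*

*Proof.* Both designs have the same $\mathcal W_n$. Combine Theorem 3.9(1) with parts 1 and 2(c) of Theorem 2.2. □

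## References

Alpert, B.K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis*, **24**, 246-262.

Bobkov, S.G., Chistyakov, G.P. and Götze, F. (2014). Berry–Esseen bounds in the entropic central limit theorem. *Probability Theory and Related Fields*, **159**, 435-478.

Brown, L.D., Cai, T.T., Low, M.G. and Zhang, C.-H. (2002). Asymptotic equivalence theory for nonparametric regression with random design. *Annals of Statistics*, **30**, 688-707.

Brown, L.D., Levine, M. and Wang, L. (2016). A semiparametric multivariate partially linear model: a difference approach. *Journal of Statistical Planning and Inference*, **178**, 99-111.

Brown, L.D. and Low, M.G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *Annals of Statistics*, **24**, 2384-2398.

Brown, L.D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Annals of Statistics*, **26**, 279-287.

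Carter, A.V. (2006). A continuous Gaussian approximation to a nonparametric regression in two dimensions. *Bernoulli*, **12**, 143-156.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. *Mathematical Methods of Statistics*, **11**, 1-36. arXiv:2412.14800.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics*, **97**, 1061-1083.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **32**, 111-131.

Kroll, M. (2025). Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise. arXiv:2508.21656.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer.

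Levine, M. (2015). Minimax rate of convergence for an estimator of the functional component in a semiparametric multivariate partially linear model. *Journal of Multivariate Analysis*, **140**, 283-290.

Low, M.G. and Zhou, H.H. (2007). A complement to Le Cam's theorem. *Annals of Statistics*, **35**, 1146-1165.

Meister, A. and Reiß, M. (2013). Asymptotic equivalence for nonparametric regression with non-regular errors. *Probability Theory and Related Fields*, **155**, 201-229.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, **24**, 2399-2430.

Ray, K. and Schmidt-Hieber, J. (2018). The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, **1**, 101-170.

Reiß, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. *Annals of Statistics*, **36**, 1957-1982.

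Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, **23**, 470-472.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, **6**, 587-600.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, **170**, 821-845.
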